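\documentclass[draftcls, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PLP}{P_{\mathrm{LP}}}
\newcommand{\PML}{P_{\mathrm{ML}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Spectral Nulls and Linear Programming Detection in the Presence of ISI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask where a partial-response channel can have spectral nulls if it is to be detected by the pairwise linear programming (LP) relaxation of Taghavi and Siegel. We consider uncoded binary inputs, finite impulse responses, and white Gaussian noise. The answer is arithmetic. If $\omega/\pi$ is a fraction with denominator at most $4$, every channel with a multiple null at frequency $\omega$ has an error floor. For every other $\omega$ and every $m$, there is a channel with a null of order at least $m$ at $\omega$ whose word error rate under LP detection is asymptotic, at high SNR and fixed block length, to that of an ISI-free channel of the same energy. The same is true for any finite set of irrational multiples of $\pi$, and we give a necessary and sufficient condition for an arbitrary finite set of frequencies. The analysis rests on an exact formula that decides whether a channel has an error floor. It also shows that every channel whose minimum distance is below the matched filter bound has one.
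\end{abstract}

\section{Introduction}
Partial-response (PR) systems introduce intersymbol interference (ISI) deliberately, often in order to place nulls in the spectrum: at DC, at the band edge, or at the frequency of a pilot tone \cite{KP}. Each additional null, and each increase in its order, requires more memory. Maximum-likelihood (ML) detection by the Viterbi algorithm \cite{Forney} pays for that memory exponentially.

Taghavi and Siegel \cite{TS} replaced the trellis by a linear program (LP) with one variable for each bit and one for each pair of interfering bits. They distinguished three kinds of channels. On \emph{LP-proper} channels the LP always returns the ML word. On \emph{asymptotically LP-proper} channels, which they found by simulation, it matches ML detection at high SNR. On \emph{LP-improper} channels it has an error floor. They derived sufficient conditions for a floor, among them that a parameter $\delta_\infty$, the \emph{LP distance}, be negative. Flanagan \cite{Flanagan} and Kim and Pfister \cite{Kim} studied LP receivers built on the trellis, which are exact without coding but have size exponential in the memory. Kudekar \emph{et al.} \cite{KJC} found that the pairwise LP performs poorly on a two-dimensional channel, and strengthened it with further constraints. To our knowledge, no exact test for an error floor has been given, and the role of the nulls has not been studied.

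In this work we ask which nulls are compatible with good LP detection. The familiar examples suggest a simple answer. The channels $1\pm D^k$, which have simple nulls at roots of unity, are LP-proper. No channel satisfying the nonnegativity condition of \cite{TS} has any other kind of null (Remark \ref{rem:NC}). The EPR4 channel, which has a double null, is LP-improper. One might guess that multiple nulls are always fatal.

We show that, for a single null frequency in $[0,\pi]$, the guess is correct at exactly seven points:
\begin{equation}
\label{seven}
0,\quad \frac{\pi}{4},\quad \frac{\pi}{3},\quad \frac{\pi}{2},\quad \frac{2\pi}{3},\quad \frac{3\pi}{4},\quad \pi .
\end{equation}
A multiple null at one of them makes the channel LP-improper, however the rest of the response is chosen. At any other frequency, a suitably chosen channel has a null of arbitrarily high order and yet, at high SNR, the word error rate (WER) of an ISI-free channel under LP detection. The same holds for any finite set of irrational multiples of $\pi$. For a general finite set we give a necessary and sufficient condition, which is a finite linear feasibility problem when all the frequencies are rational multiples of $\pi$. These are existence results, and the channels we construct may have long memory.

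The main tool is the \emph{margin} of a channel, which is computed from its autocorrelation and from the smallest output power of a binary input. A channel is LP-improper if and only if its margin is negative. Two consequences are that the LP can avoid an error floor only on channels that attain the matched filter bound, and that the three classes above do not exhaust all channels. Throughout, the channel is one-dimensional and the input is uncoded.

Section II sets up the detector and describes its error events. Section III introduces the margin and classifies channels by it. Section IV treats prescribed nulls, and Section V concludes.

\section{LP Detection and Its Error Events}
\subsection{Channel Model}
A \emph{channel} is a nonzero real polynomial $h(D)=\sum_{t=0}^{\mu}h_tD^t$. Its autocorrelation is $a_j=\sum_t h_th_{t+j}$, and its \emph{spectrum} is
\begin{equation}
\label{spectrum}
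S(\theta)=|h(e^{\ii\theta})|^2=a_0+2\sum_{j=1}^{\mu}a_j\cos j\theta .
\end{equation}
We put $W=\sum_{j\geq1}|a_j|$. In the notation of \cite{TS}, $\lambda_j=-a_j$ and $\delta_\infty=1-W/a_0$. The channel has a \emph{null of order $m$} at $\omega\in[0,\pi]$ if $e^{\ii\omega}$ is a root of $h$ of multiplicity $m$. The null is \emph{simple} if $m=1$ and \emph{multiple} if $m\geq2$.

A uniformly random word $\underline{x}\in\{0,1\}^n$ is sent as $\tilde x_t=1-2x_t$, with nothing sent outside the block. The receiver observes all $n+\mu$ samples of $\underline{r}=H\underline{\tilde x}+\underline{w}$. Here $H$ is convolution with $h$, and the noise samples are independent $\mathcal N(0,\sigma^2)$. Thus $H^TH$ has entries $a_{|s-t|}$ and there are no edge effects. We write $\underline{q}=H^T\underline{r}$ and $\underline{\eta}=H^T\underline{w}$.

\subsection{The Relaxation}
The detector of \cite{TS} solves
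\begin{align}
\text{Minimize}\quad &\sum_t q_t\hat x_t-\sum_{s<t}a_{t-s}z_{s,t},\nonumber\\
\text{Subject to}\quad &0\leq\hat x_t\leq1,\nonumber\\
&|\hat x_s-\hat x_t|\leq z_{s,t}\leq\min(\hat x_s+\hat x_t,\,2-\hat x_s-\hat x_t),\label{LP}
\end{align}
where only pairs with $a_{t-s}\neq0$ need be kept. This is the roof-duality relaxation \cite{HHS} of the ML problem. It \emph{succeeds} if $\underline{\hat x}=\underline{x}$ at every optimum. Let $\PLP$ and $\PML$ be the WERs of LP and ML detection, and let $Q$ be the Gaussian tail function.

\begin{definition}
In the limit $\sigma\to0$ with $n$ fixed, a channel is
\begin{enumerate}
\item \emph{LP-improper} if $\PLP$ stays bounded away from zero for some $n$;
\item \emph{asymptotically LP-proper} if $\PLP/\PML\to1$ for every $n$;
\item \emph{transparent} if $\PLP$ and $\PML$ are both asymptotic to $nQ(\sqrt{a_0}/\sigma)$ for every $n$.
\end{enumerate}
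\end{definition}

We count LP-proper channels in the second class. The expression in the third is the asymptotic WER of the ISI-free channel with energy $a_0$.

\subsection{Exact Error Events}
A \emph{pattern} is a nonzero, finitely supported sequence $v$ with entries in $\{0,\pm1\}$. Its \emph{weight} $|v|$ is the size of its support. With $c^{\pm}=\max(\pm c,0)$, let
\[
U(v)=\sum_{s<t}(a_{t-s}v_sv_t)^+,\qquad V(v)=\sum_{s<t}(a_{t-s}v_sv_t)^-,
\]
and define
\begin{equation}
\label{d}
d(v)=a_0|v|-2V(v),\qquad\text{so that}\qquad \|h*v\|^2=d(v)+2U(v).
\end{equation}
We say that $v$ is \emph{contained} in the transmitted word if $v_t=\tilde x_t$ on the support of $v$.

The quantity $d(v)$ is the error-event distance of \cite{TS}, where the ``only if'' part of the first statement below is proved. The converse follows from the usual level-set argument \cite{Lovasz}.

\begin{lemma}
\label{lem:events}
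LP detection succeeds if and only if $d(v)+\langle\underline{\eta},v\rangle>0$ for every pattern $v$ contained in the transmitted word. The transmitted word is the unique ML word if and only if $\|h*v\|^2+\langle\underline{\eta},v\rangle>0$ for every such $v$.
\end{lemma}
\begin{IEEEproof}
Put $J_{s,t}=-a_{|t-s|}\tilde x_s\tilde x_t$, and substitute
\[
\hat x_t=x_t+\tilde x_tu_t,\qquad z_{s,t}=(x_s\oplus x_t)+\tilde x_s\tilde x_t\zeta_{s,t}.
\]
The constraints on $(u,\zeta)$ have the same form as those in (\ref{LP}). Since $q_t\tilde x_t=a_0+\eta_t\tilde x_t-\sum_{s\neq t}J_{s,t}$, the cost relative to the transmitted word is
\[
\sum_t(a_0+\eta_t\tilde x_t)u_t-\sum_{s<t}J_{s,t}(u_s+u_t-\zeta_{s,t}).
\]
By convexity it suffices to consider $u\in[0,\frac12]^n$. There $u_s+u_t-\zeta_{s,t}$ ranges over $[0,2\min(u_s,u_t)]$, so the minimum over $\zeta$ is
\[
\sum_t(a_0+\eta_t\tilde x_t)u_t-2\sum_{s<t}J_{s,t}^+\min(u_s,u_t)
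=\int_0^{1/2}\big[d(v^\tau)+\langle\underline{\eta},v^\tau\rangle\big]\,d\tau .
\]
Here $v^\tau$ is the restriction of $\underline{\tilde x}$ to $\{t:u_t>\tau\}$, and $d(0)=0$. If all the stated inequalities hold, the integral is positive for $u\neq0$. If the inequality for $v$ fails, take $u_t=|v_t|/2$.

For the second statement, flipping the bits on the support of $v$ changes $\|\underline{r}-H\underline{\tilde x}\|^2$ by $4(\|h*v\|^2+\langle\underline{\eta},v\rangle)$.
\end{IEEEproof}

The variable $\langle\underline{\eta},v\rangle$ is Gaussian with variance $\sigma^2\|h*v\|^2>0$. Hence the LP and ML error events of a contained pattern have probabilities
\begin{equation}
\label{pairwise}
Q\Big(\frac{d(v)}{\sigma\|h*v\|}\Big)\qquad\text{and}\qquad Q\Big(\frac{\|h*v\|}{\sigma}\Big),
\end{equation}
respectively. Both equal $Q(\sqrt{a_0}/\sigma)$ when $|v|=1$. By (\ref{d}), $\PML\leq\PLP$.

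\section{The Margin of a Channel}
\subsection{Definition and Basic Properties}
It is convenient to allow any real \emph{cosine polynomial} $S=a_0+2\sum_{j=1}^{\mu}a_j\cos j\theta$. By the Fej\'er--Riesz theorem, a nonzero $S$ is the spectrum of a channel if and only if $S\geq0$. The norm $\|\cdot\|_A$ of a trigonometric polynomial is the sum of the absolute values of its Fourier coefficients. It is submultiplicative, and $\|S\|_A=|a_0|+2W$.

For a periodic $\pm1$ sequence $y$, let $\beta_j(y)$ be the fraction of indices $t$ with $y_t\neq y_{t+j}$, and let $\rho_j(y)=1-2\beta_j(y)$. Clearly
\begin{equation}
\label{triangle}
\beta_{-j}=\beta_j,\qquad \beta_{j+k}\leq\beta_j+\beta_k .
\end{equation}
The output power of $y$, and its distance per symbol, are
\begin{align}
\mathcal E_S(y)&=a_0+2\sum_{j\geq1}a_j\rho_j(y),\nonumber\\
\bar d_S(y)&=a_0-\sum_{j\geq1}\big(|a_j|-a_j\rho_j(y)\big)=\frac{a_0+\mathcal E_S(y)}{2}-W.\label{dbar}
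\end{align}
Indeed, the restriction $v$ of $y$ to $[1,n]$ satisfies
\begin{equation}
\label{truncation}
d(v)=n\bar d_S(y)+O(1),\qquad \|h*v\|^2=n\mathcal E_S(y)+O(1).
\end{equation}

Let $E=\min_y\mathcal E_S(y)$. This is a minimum cycle mean in the state diagram of the channel, so it is attained, and it can be computed as in \cite{Karp}. A long path splits into cycles and a remainder of bounded length. Therefore every stationary $\pm1$ process has mean output power at least $E$. The i.i.d.\ process gives $E\leq a_0$.

\begin{definition}
The \emph{margin} of $S$, or of a channel with spectrum $S$, is
\begin{equation}
\label{margin}
\Delta(S)=\min_y\bar d_S(y)=\frac{a_0+E}{2}-W .
\end{equation}
\end{definition}

We will use the following properties.
\begin{enumerate}
\item[(P1)] Both $\bar d_S(y)$ and $\Delta(S)$ are positively homogeneous and superadditive in $S$.
\item[(P2)] $|\Delta(S)-\Delta(T)|\leq\|S-T\|_A$.
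\item[(P3)] $S(\theta+\pi)$ and $S(\ell\theta)$, for a nonzero integer $\ell$, have the same margin as $S(\theta)$.
\item[(P4)] For $B_j(\theta)=2-2\cos j\theta$ we have $\bar d_{B_j}(y)=2\beta_j(y)$.
\end{enumerate}
Properties (P1), (P2) and (P4) follow from (\ref{dbar}). In (P3), $a_0$ and $W$ are unchanged. So is $E$, as one sees by multiplying $y_t$ by $(-1)^t$, or by splitting $y$ into $|\ell|$ interleaved sequences.

\subsection{LP-Improper Channels: An Exact Criterion}
The margin is defined by inputs that fill the whole time axis. The next lemma shows that it also controls patterns that are short or have holes.

\begin{lemma}
\label{lem:glue}
Every pattern satisfies $d(v)\geq\Delta|v|$ and $d(v)\geq a_0+\Delta(|v|-1)$.
\end{lemma}
\begin{IEEEproof}
Let $F$ be the support of $v$, and put $N=|v|$, $c_j=\sum_tv_tv_{t+j}$ and $p_j=\sum_t|v_tv_{t+j}|$.

We first cover $\mathbb Z$ by random copies of $v$, using a rounding rule of the type in \cite{KT}. Give each $s\in\mathbb Z$ a uniform label in $[0,1]$ and a uniform sign $\varsigma_s$, all independent. Let $s(t)$ be the element of $t-F$ with the smallest label, and put $Y_t=\varsigma_{s(t)}v_{t-s(t)}$. This is a stationary $\pm1$ process.

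The union of $t-F$ and $t+j-F$ has $2N-p_j$ elements. Hence, for each $s$ in their intersection, $s(t)=s(t+j)=s$ with probability $1/(2N-p_j)$. When $s(t)\neq s(t+j)$, the two signs are independent. It follows that $\rho_j:=\mathbb E\,Y_tY_{t+j}=c_j/(2N-p_j)$, and therefore
\[
\big(|a_j|-a_j\rho_j\big)-\frac{|a_j|p_j-a_jc_j}{N}=\Big(1-\frac{p_j}{N}\Big)\big(|a_j|+a_j\rho_j\big)\geq0 .
\]
Since $2V(v)=\sum_{j\geq1}(|a_j|p_j-a_jc_j)$, we obtain
\[
\frac{d(v)}{N}\geq a_0-\sum_{j\geq1}\big(|a_j|-a_j\rho_j\big)\geq\frac{a_0+E}{2}-W=\Delta .
\]

The second inequality is trivial for $N=1$. For $N\geq2$, place $M$ translates of $v$ in a row, with the last nonzero position of each on the first nonzero position of the next. Negate copies as needed so that they agree at these positions. The resulting pattern $v'$ has weight $M(N-1)+1$, and $V(v')\geq MV(v)$. By the first inequality,
\[
\Delta\big(M(N-1)+1\big)\leq d(v')\leq M\big(d(v)-a_0\big)+a_0 .
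\]
Divide by $M$ and let $M\to\infty$.
\end{IEEEproof}

\begin{theorem}
\label{thm:margin}
For every channel, the following statements hold.
\begin{enumerate}
\item[(a)] The channel is LP-improper if and only if $\Delta<0$, that is,
\[
\delta_\infty<\frac12\Big(1-\frac{E}{a_0}\Big).
\]
\item[(b)] If it is not LP-improper, then $\|h*v\|^2\geq a_0$ for every pattern $v$. In other words, its minimum distance equals the matched filter bound.
\item[(c)] If $\Delta=0$ and $E>0$, it is neither LP-improper nor asymptotically LP-proper.
\item[(d)] If $\delta_\infty\geq\frac12$, it is asymptotically LP-proper.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $y$ attain the minimum in (\ref{margin}), and let $v^{(n)}$ be its restriction to $[1,n]$. The transmitted word contains $v^{(n)}$ with probability $2^{-n}$.

\emph{Parts (a) and (b):} If $\Delta<0$, then $d(v^{(n)})<0$ for large $n$ by (\ref{truncation}). By (\ref{pairwise}), $\PLP\geq2^{-n-1}$ for every $\sigma$. If $\Delta\geq0$, Lemma \ref{lem:glue} gives $\|h*v\|^2\geq d(v)\geq a_0$ for all $v$. The union bound then gives $\PLP\to0$ for every $n$.

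\emph{Part (c):} Here $d(v^{(n)})=O(1)$, while $\|h*v^{(n)}\|^2=En+O(1)$. For a large fixed $n$ we thus have $\PLP\geq2^{-n}Q(c/\sigma)$ with $c<\sqrt{a_0}$. By (b), $\PML\leq2^nQ(\sqrt{a_0}/\sigma)$. The ratio tends to infinity.

\emph{Part (d):} The support of $v$ contains at most $|v|-1$ pairs at any one lag. Since $W\leq a_0/2$, we get $U+V\leq a_0(|v|-1)/2$, and so $d\geq a_0+2U$. If $U(v)=0$, the LP error event of $v$ is an ML error event. If $U(v)>0$, then $d>a_0$ and
\[
d^2\geq(a_0+2U)d>a_0(d+2U)=a_0\|h*v\|^2,
\]
so the event has probability $o(Q(\sqrt{a_0}/\sigma))$. Since $\PML\geq Q(\sqrt{a_0}/\sigma)$, the claim follows.
\end{IEEEproof}

\subsection{Transparent Channels}
A positive margin makes long patterns unlikely. Short patterns are unlikely as well if the interference is spread over many lags.

\begin{lemma}
\label{lem:transparent}
Suppose that a channel has $\Delta\geq\gamma a_0$ for some $\gamma>0$, and that $|a_j|\leq\gamma^2a_0/24$ for all $j\geq1$. Then it is transparent. Moreover, $\PLP\leq(1+o(1))\,nQ(\sqrt{a_0}/\sigma)$ as $\sigma\to0$, uniformly in $n$.
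\end{lemma}
\begin{IEEEproof}
Normalize $a_0=1$. Since $E\leq1$ and $\Delta>0$, we have $W\leq1$. Let $v$ have weight $N\geq2$. Then $d(v)\geq\gamma N$ and $\|h*v\|^2\leq3N$, so $d(v)^2/\|h*v\|^2\geq\gamma^2N/3$. This exceeds $4/3$ if $N>4/\gamma^2$.

If $N\leq4/\gamma^2$, then $2(U+V)\leq N^2\gamma^2/24\leq N/6$. In this case $d(v)\geq5N/6$ and $\|h*v\|^2\leq7N/6$, so the ratio is at least $25N/42$. In both cases,
\[
\frac{d(v)^2}{\|h*v\|^2}\geq\kappa_N:=\max\Big(\frac{25}{21},\frac{\gamma^2N}{3}\Big).
\]

The quantity $d(v)+\langle\underline{\eta},v\rangle$ is additive over pieces of $v$ that are more than $\mu$ positions apart. In Lemma \ref{lem:events} we may therefore assume that consecutive elements of the support differ by at most $\mu$. There are at most $n\mu^{N-1}$ such supports of size $N$. Hence
\[
\PLP\leq nQ(1/\sigma)+n\sum_{N\geq2}\mu^{N-1}e^{-\kappa_N/(2\sigma^2)},
\]
and the sum over $N$ is $o(Q(1/\sigma))$.

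Conversely, each of the $n$ single-bit ML error events has probability $Q(1/\sigma)$. Any two of them occur together with probability $o(Q(1/\sigma))$, because $|a_j|<1$. So $\PML\geq(1-o(1))nQ(1/\sigma)$ for fixed $n$.
\end{IEEEproof}

\subsection{Examples}
\begin{enumerate}
\item The channel $1+D-D^2+D^3$ has $\delta_\infty=\frac12$. Theorem \ref{thm:margin}(d) proves that it is asymptotically LP-proper, as observed by simulation in \cite{TS}.
\item The EPR4 channel $1+D-D^2-D^3$ has $a_0=W=4$ and $E=0$, so $\Delta=-2$.
\item For $0<\epsilon\leq\frac14$, the polynomial $B_1-\epsilon B_2$ is nonnegative and has $E=0$ and $\Delta=-2\epsilon$. Its LP distance tends to $\frac12$ as $\epsilon\to0$. The constant in Theorem \ref{thm:margin}(d) is therefore best possible.
\item The positive spectrum $3+2\cos\theta+2\cos2\theta$ has $W=2$. The inequalities $2\rho_1+\rho_2\geq-1$ and $\rho_2\geq-1$ give $E\geq1$, and the input with period $(+,+,-,-)$ attains this value. Thus $\Delta=0<E$, and the channel belongs to none of the three classes of \cite{TS}.
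\end{enumerate}

\section{Channels with Prescribed Spectral Nulls}
\subsection{Admissible Sets of Frequencies}
The \emph{denominator} of a frequency $\omega$ is the least positive integer $b$ with $b\omega\in\pi\mathbb Z$, or $\infty$ if there is none. We call $\omega$ \emph{rational} if its denominator is finite. The frequencies in (\ref{seven}) are those with denominator at most $4$. From now on, $Z=\{\omega_1,\ldots,\omega_\nu\}$ is a nonempty finite subset of $[0,\pi]$.

\begin{definition}
The set $Z$ is \emph{admissible} if some channel with a null at each frequency of $Z$ has positive margin.
\end{definition}

We need two lemmas. The first turns approximate nulls into exact ones, by a cutoff argument that is standard for absolutely convergent Fourier series \cite{Rudin}.

\begin{lemma}
\label{lem:exact}
Let $S\geq0$ be a nonzero cosine polynomial, let $m\geq1$, and let $\epsilon>0$. There is a channel with a null of order at least $m$ at each frequency of $Z$ whose spectrum $S'$ satisfies
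\[
\|S'-S\|_A\leq16^{m\nu}\max_ZS+\epsilon .
\]
In particular, $Z$ is admissible if there is a cosine polynomial $S$ with
\begin{equation}
\label{approx}
S\geq0\qquad\text{and}\qquad\Delta(S)>16^{\nu}\max_ZS .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $g$ be a channel with spectrum $S$. For $L\geq2$ define
\[
\chi_\omega(\theta)=\frac1L\sum_{l=0}^{L-1}e^{\ii l(\theta-\omega)},\qquad
f=\prod_{\omega\in Z}(1-\chi_\omega)^m(1-\chi_{-\omega})^m .
\]
Then $f$ is a nonzero real polynomial in $D=e^{\ii\theta}$ with the required nulls, and the channel $fg$ has spectrum $S'=|f|^2S$.

Write $S(\theta)-S(\omega)=(1-e^{\ii(\theta-\omega)})R_\omega(\theta)$, where $R_\omega$ is a trigonometric polynomial that does not depend on $L$. Since $\|\chi_\omega\|_A=1$ and $\|(1-e^{\ii(\theta-\omega)})\chi_\omega\|_A=2/L$,
\[
\|S\chi_\omega\|_A\leq S(\omega)+2\|R_\omega\|_A/L .
\]
The same bound holds for $\chi_{-\omega}$ and for the complex conjugates, because $S$ is even and real.

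Now $|f|^2$ is a product of $4m\nu$ factors $1-\chi$, with each $\chi$ one of these functions. So $|f|^2-1$ is a signed sum of fewer than $16^{m\nu}$ products, each containing at least one $\chi$. Taking $L$ large proves the bound. The last statement follows from (P2) with $m=1$.
\end{IEEEproof}

\begin{lemma}
\label{lem:rigid}
If a channel has $a_0=2W$, then all its nulls are simple and lie at rational frequencies.
\end{lemma}
\begin{IEEEproof}
We have $S(\theta)=2\sum_{j\geq1}(|a_j|+a_j\cos j\theta)$. This is a sum of nonnegative terms, and $a_j\neq0$ for some $j\geq1$. At a null $\omega$ that term vanishes, so $j\omega\in\pi\mathbb Z$. It vanishes to exactly second order, and hence so does $S=|h|^2$.
\end{IEEEproof}

\begin{remark}
\label{rem:NC}
The nonnegativity condition of \cite{TS} says that $a_j\leq0$ for all $j\geq1$. If such a channel has a null at $\omega$, then $0=S(\omega)\geq a_0-2W=S(0)\geq0$. Lemma \ref{lem:rigid} therefore applies to it.
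\end{remark}

Simple nulls at rational frequencies can always be realized, by a channel $1-D^k$. The next theorem shows that every other prescription of nulls is decided by admissibility, and that their orders then play no further role.

\begin{theorem}
\label{thm:dichotomy}
\begin{enumerate}
\item[(a)] If $Z$ is admissible, then for every $m$ there is a transparent channel of positive margin with a null of order at least $m$ at each frequency of $Z$.
\item[(b)] If $Z$ is not admissible, then an asymptotically LP-proper channel with a null at each frequency of $Z$ has only simple nulls, all at rational frequencies.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Part (a):} Let $S$ be a spectrum of degree $\mu$ that vanishes on $Z$, normalized so that $a_0=1$, with margin $2\gamma>0$. By Dirichlet's approximation theorem, there are arbitrarily large integers $\ell$ for which all the numbers $(\ell-1)\omega_i$ are arbitrarily close to multiples of $2\pi$. Choose $L$ such positive integers with $\ell_{l+1}>\mu\ell_l$, and put
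\[
T(\theta)=\frac1L\sum_{l=1}^{L}S(\ell_l\theta).
\]
Then $T\geq0$, and $\Delta(T)\geq2\gamma$ by (P1) and (P3). The constant coefficient of $T$ is $1$. The $L$ summands use disjoint sets of nonzero lags, so every other coefficient has magnitude at most $1/L$.

For fixed $L$, the integers can be chosen to make $\max_ZT$ as small as we wish. Lemma \ref{lem:exact} then gives a channel with the required nulls whose spectrum is within $1/L$ of $T$ in norm. For large $L$, this channel satisfies the hypotheses of Lemma \ref{lem:transparent} with the constant $\gamma$.

\emph{Part (b):} Such a channel has $\Delta\leq0$, since $Z$ is not admissible. It is not LP-improper, because $\PML\to0$. So $\Delta=0$ by Theorem \ref{thm:margin}(a), and $E=0$ by Theorem \ref{thm:margin}(c). Now (\ref{margin}) gives $a_0=2W$, and Lemma \ref{lem:rigid} applies.
\end{IEEEproof}

\subsection{One Null Frequency: The Threshold at Denominator Five}
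\begin{theorem}
\label{thm:single}
The set $\{\omega\}$ is admissible if and only if the denominator of $\omega$ is at least $5$ (possibly infinite). If the denominator is at most $4$, then every channel with a null at $\omega$ is LP-improper, unless all its nulls are simple and lie at rational frequencies.
\end{theorem}
\begin{IEEEproof}
Let $b$ be the denominator of $\omega$.

\subsubsection{Necessity}
Let $b\leq4$ and $S(\omega)=0$. We round the null sinusoid to a binary input, as in \cite{GW}. Put $y_t=\operatorname{sgn}\cos(\omega t+\phi)$, with $\phi$ uniform on $[0,2\pi)$. This is almost surely a periodic $\pm1$ sequence, and $\mathbb E\,\beta_j(y)=\theta_j/\pi$, where $\theta_j=\arccos(\cos j\omega)$.

Set $\vartheta_j=\theta_j$ if $a_j<0$, and $\vartheta_j=\pi-\theta_j$ otherwise. Then
\[
0=S(\omega)=a_0-2\sum_{j\geq1}|a_j|\cos\vartheta_j,\qquad
\mathbb E\,\bar d_S(y)=a_0-2\sum_{j\geq1}|a_j|\Big(1-\frac{\vartheta_j}{\pi}\Big).
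\]
Subtracting gives
\[
\Delta\leq-2\sum_{j\geq1}|a_j|\psi(\vartheta_j),\qquad\text{where}\quad\psi(\vartheta)=1-\frac{\vartheta}{\pi}-\cos\vartheta .
\]
Each $\vartheta_j$ is a multiple of $\pi/b$. It is therefore $0$, $\pi/4$ or $\pi/3$, or it lies in $[\pi/2,\pi]$. We have
\[
\psi(0)=0,\qquad\psi(\pi/4)=\frac34-\frac{\sqrt2}{2}>0,\qquad\psi(\pi/3)=\frac16,
\]
and $\psi>0$ on $[\pi/2,\pi]$. Hence $\Delta\leq0$, and $\{\omega\}$ is not admissible.

If the channel is not LP-improper, then $\Delta=0$, which forces $\vartheta_j=0$ whenever $a_j\neq0$. In that case $0=S(\omega)=a_0-2W$, and Lemma \ref{lem:rigid} proves the last statement of the theorem.

\subsubsection{Sufficiency}
For a finite $b\geq5$, consider
\begin{equation}
\label{Cb}
C_b(\theta)=b\cos(\pi/b)-(b-1)\cos\theta+\cos((b-1)\theta).
\end{equation}
Let $\gamma_b=b\cos(\pi/b)-(b-1)$. Then $\gamma_b\geq1-\pi^2/(2b)>0$.

At a critical point of $C_b$ we have $\sin\theta=\sin((b-1)\theta)$, which leaves two cases. If $b\theta$ is an odd multiple of $\pi$, then $C_b(\theta)=b(\cos(\pi/b)-\cos\theta)\geq0$, with equality at $\theta=\pi/b$. If $(b-2)\theta$ is a multiple of $2\pi$, then $C_b(\theta)=b\cos(\pi/b)-(b-2)\cos\theta>0$. So $C_b$ is a spectrum with a null at $\pi/b$. By (\ref{dbar}) and (\ref{triangle}),
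\[
\bar d_{C_b}(y)=\gamma_b+(b-1)\beta_1(y)-\beta_{b-1}(y)\geq\gamma_b .
\]

If $\omega=\pi p/b$ in lowest terms, choose integers $\ell\geq1$ and $s$ with $p\ell=1+sb$. The spectrum $C_b(\ell\theta-s\pi)$ vanishes at $\omega$, and has margin at least $\gamma_b$ by (P3). If $\omega$ is irrational, choose $\ell\geq1$ with $\ell\omega$ close to $\pi/5$ modulo $2\pi$. Then $C_5(\ell\theta)$ satisfies (\ref{approx}).
\end{IEEEproof}

Theorems \ref{thm:dichotomy} and \ref{thm:single} together give the result announced in the introduction.

\begin{corollary}
\label{cor:seven}
Let $m\geq2$. If $\omega$ is one of the seven frequencies in (\ref{seven}), every channel with a null of order at least $m$ at $\omega$ is LP-improper. For every other $\omega\in[0,\pi]$, some channel with such a null is transparent.
\end{corollary}

\begin{remark}
The threshold comes from the fact that, for integers $b\geq2$, $\cos(\pi/b)>1-1/b$ exactly when $b\geq5$. The two sides are the best values per edge that unit vectors and signs, respectively, can achieve on a frustrated cycle of length $b$. The same comparison appears for odd cycles in \cite{GW} and in the chained Bell inequalities \cite{BC,Wehner}. For $b=5$, (\ref{Cb}) is a channel of memory $4$ with a null at $\pi/5$ and margin $\gamma_5\approx0.045$.
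\end{remark}

\subsection{Several Null Frequencies}
Admissibility cannot be checked one frequency at a time. A channel with nulls at both $2\pi/5$ and $4\pi/5$ annihilates the sequence with period $(1,-1,0,0,0)$. Long truncations $v$ of this sequence have $d(v)\leq\|h*v\|^2=O(1)$, so $\Delta\leq0$ by Lemma \ref{lem:glue}. Nevertheless, large denominators always suffice.

Write $\underline{\omega}=(\omega_1,\ldots,\omega_\nu)$, and let $K(\underline{\omega})$ be the closure of its integer multiples in the torus $(\mathbb R/2\pi\mathbb Z)^\nu$. We use the standard fact that the identity component of a closed subgroup of a torus is a subtorus of finite index.

\begin{theorem}
\label{thm:many}
For every $\nu$ there is a finite $b_\nu$ such that every set of $\nu$ frequencies whose denominators all exceed $b_\nu$ is admissible. In particular, every finite set of irrational frequencies is admissible.
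\end{theorem}
\begin{IEEEproof}
Suppose not. Then for each $n$ there is an inadmissible set, with frequency vector $\underline{\omega}^{(n)}$, whose denominators all exceed $n$. Along a subsequence, the groups $K(\underline{\omega}^{(n)})$ converge in the Hausdorff metric to a closed subgroup $K$.

Each coordinate projection of $K(\underline{\omega}^{(n)})$ is a subgroup of the circle with more than $n$ elements. So $K$, and hence its identity component, projects onto every coordinate circle. The tangent space of that component is therefore contained in no coordinate hyperplane. We can thus choose $\underline{\xi}\in\mathbb R^\nu$, with all $\xi_i\neq0$, such that $\tau\underline{\xi}\in K$ for every real $\tau$.

For small $\tau>0$, put $N_i=\lceil\pi/(\tau|\xi_i|)\rceil$ and
\[
T(\theta)=\prod_{i=1}^{\nu}|1+e^{\ii N_i\theta}|^2=c_0+2\sum_{j\geq1}c_j\cos j\theta .
\]
The coefficients $c_j$ are nonnegative, $c_0\geq1$, and
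\[
J:=\sum_{j\geq1}jc_j\leq4^\nu\sum_iN_i=O(1/\tau).
\]
Let $S=T+JB_1\geq0$. By (P1), (P4) and (\ref{triangle}),
\[
\bar d_S(y)\geq c_0-2\sum_{j\geq1}c_j\beta_j(y)+2J\beta_1(y)\geq1 .
\]

At $\theta=\tau\xi_i$, the $i$th factor of $T$ is $O(\tau^2)$ and the others are at most $4$. Also $JB_1(\tau\xi_i)=O(\tau)$. Fix $\tau$ so small that $S(\tau\xi_i)<16^{-\nu}$ for all $i$ and $\tau\underline{\xi}$ is nonzero in the torus.

For large $n$ in the subsequence, there is a nonzero integer $\ell$ with $\ell\underline{\omega}^{(n)}$ so close to $\tau\underline{\xi}$ that $S(\ell\omega_i^{(n)})<16^{-\nu}$ for all $i$. By (P3), $S(\ell\theta)$ satisfies (\ref{approx}) for the $n$th set. This is a contradiction.
\end{IEEEproof}

By Theorem \ref{thm:single}, the best value of $b_1$ is $4$. The compactness argument gives no numerical value for $\nu\geq2$.

We now turn to an arbitrary $Z$. The subgroup of $\mathbb R/2\pi\mathbb Z$ generated by $Z$ has a finite torsion subgroup. Let $k$ be its order. The margin is a minimum over all periodic inputs, but only the $2^k$ inputs with $y_{t+k}=y_t$, which we call $k$-periodic, can obstruct admissibility.

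\begin{theorem}
\label{thm:general}
\begin{enumerate}
\item[(a)] The set $Z$ is admissible if and only if there is a cosine polynomial $S\geq0$ that vanishes on $Z$ and has $\bar d_S(y)>0$ for every $k$-periodic $y$.
\item[(b)] Suppose that all frequencies of $Z$ are rational. Then $Z$ is admissible if and only if there is a cosine polynomial $S$ of degree at most $k/2$ that is nonnegative at the multiples of $2\pi/k$, vanishes on $Z$, and has $\bar d_S(y)>0$ for every $k$-periodic $y$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\setcounter{subsubsection}{0}
\subsubsection{Necessity}
In (a), take the spectrum of a channel that witnesses admissibility. In (b), the frequencies of $Z$ are multiples of $2\pi/k$. Take the same spectrum and replace each $\cos j\theta$ by $\cos j'\theta$, where $j'\equiv\pm j\pmod k$ and $0\leq j'\leq k/2$. This preserves the values at the multiples of $2\pi/k$, and it preserves $\mathcal E_S(y)$ for $k$-periodic $y$. It does not decrease $a_0/2-W$. By (\ref{dbar}), it does not decrease $\bar d_S(y)$.

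\subsubsection{Sufficiency}
Let $S$ be as in (a) or (b), let $\mu$ be its degree, and let $\gamma>0$ be the minimum of $\bar d_S$ over $k$-periodic inputs. Put $J=\mu\|S\|_A$. We claim that every periodic $y$ satisfies
\begin{equation}
\label{nearperiodic}
\bar d_S(y)\geq\gamma-2J\beta_k(y).
\end{equation}
Indeed, $\bar d_S(y)$ is the average over $t$ of
\[
\Phi_t=\frac1k\sum_{s=t}^{t+k-1}\Big[a_0-2\sum_{j=1}^{\mu}(a_jy_sy_{s+j})^-\Big].
\]
If $y_s=y_{s+k}$ for $t\leq s<t+\mu$, the symbols appearing in $\Phi_t$ are part of a $k$-periodic sequence, and so $\Phi_t\geq\gamma$. The remaining values of $t$ have density at most $\mu\beta_k(y)$, and for them $\Phi_t\geq-\|S\|_A\geq\gamma-2\|S\|_A$. This proves (\ref{nearperiodic}).

In case (b), fix $0<\epsilon<16^{-\nu}\gamma$. The polynomial $S+\epsilon$ is positive at the zeros of $B_k$, so $S+\epsilon+J'B_k\geq0$ for some $J'\geq J$. This sum equals $\epsilon$ on $Z$, and it has margin at least $\gamma$ by (\ref{nearperiodic}), (P1) and (P4). It therefore satisfies (\ref{approx}).

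In case (a), $B_k$ need not be small on $Z$, so we replace it by a chain of terms that are. The character group of $K=K(\underline{\omega})$ is isomorphic to the group generated by $Z$. By duality \cite{Rudin}, $K$ has $k$ connected components, so $k\underline{\omega}$ lies in the identity component. Hence $k\underline{\omega}\equiv\underline{\xi}\pmod{2\pi}$ for some $\underline{\xi}\in\mathbb R^\nu$ whose real multiples all lie in $K$.

Given a large integer $M$, choose an integer $\ell$ with $\ell\underline{\omega}$ within $M^{-2}$ of $\underline{\xi}/M$ in the torus, and put $\ell'=k-M\ell$. Both $\ell\underline{\omega}$ and $\ell'\underline{\omega}$ are within $O(1/M)$ of zero. The nonnegative polynomial $T=MB_\ell+B_{\ell'}$ is therefore $O(1/M)$ on $Z$. On the other hand, (\ref{triangle}) gives
\[
\bar d_T(y)\geq2M\beta_\ell(y)+2\beta_{\ell'}(y)\geq2\beta_k(y).
\]
By (\ref{nearperiodic}), $S+JT$ has margin at least $\gamma$. For large $M$ it satisfies (\ref{approx}).
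\end{IEEEproof}

After variables bounding the $|a_j|$ from above are introduced, the condition in (b) is a finite system of linear equations and inequalities. In (a) the degree of $S$ is not bounded, so we do not claim a finite test for sets that mix rational and irrational frequencies.

\begin{remark}
It was suggested in \cite{TS} that a channel be equalized to a target suited to LP detection. Suppose that the target must be a polynomial multiple of $h$. If $h$ has a multiple null at one of the frequencies in (\ref{seven}), as EPR4 does, every such target is LP-improper by Corollary \ref{cor:seven}.

If instead the null frequencies of $h$ form an admissible set, some such target has positive margin. To see this, write $h=h_1h_2$, where $h_1$ collects the roots on the unit circle. Theorem \ref{thm:dichotomy}(a) gives a multiple $g$ of $h_1$ with positive margin. The function $1/h_2$ has an absolutely convergent Fourier series, so $\|h_2f-1\|_A$ can be made arbitrarily small by a real Laurent polynomial $f$. By (P2), a delayed version of $gh_2f$ is the required target.

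These statements concern the target alone. They do not account for the coloring of the noise by the equalizer, and they do not cover receivers that tolerate residual ISI.
\end{remark}

\section{Conclusion}
For uncoded binary transmission over a finite impulse response, pairwise LP detection has an error floor exactly when the margin $(a_0+E)/2-W$ is negative. We used this criterion to determine which spectral nulls are compatible with ML performance at high SNR. Simple nulls at rational frequencies always are. Any other prescription is achievable exactly when its set of frequencies is admissible, and in that case nulls of arbitrarily high order can be realized by a transparent channel. A single frequency is admissible unless it is a rational multiple of $\pi$ with denominator at most $4$, and every finite set of irrational frequencies is admissible. The growth of $b_\nu$ with $\nu$, the least memory needed for a given set of nulls, and the corresponding questions for two-dimensional channels remain open.

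\end{document}
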